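# The Depth Cost of Weight Sharing in GLGENN: A Sharp Threshold for Interpolating Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Lipschitz group equivariant neural networks (GLGENN) save parameters by giving one weight to all grades that agree modulo 4. We determine how much depth this can cost in the Euclidean geometric algebra over $\mathbb R^n$, $n=2m$. The input is a pair of blades representing independent uniformly random $m$-dimensional subspaces. The target is the unit blade obtained by halving either their principal angles (the geodesic midpoint) or the tangents of these angles. Consider networks with weight-sharing hidden layers, $L\ge1$ geometric product layers, unlimited width, arbitrary invariant scalar gates, and any gradewise readout. We prove that their least mean squared error is
$$\max(0,\,1-2^{L-m})+o(1)$$
as $m\to\infty$, uniformly in $L$. The zero output has error 1. With one unshared hidden linear layer, the second target is computed exactly by two geometric products. Conversely, on arbitrary inputs the weight-sharing class gains nothing beyond depth $\lceil m+\log_2(n+4)\rceil$, so these tasks are nearly the worst case for depth.

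## 1. Introduction

Neural networks with values in a geometric (Clifford) algebra obtain orthogonal equivariance from two operations, the geometric product and the projection onto a grade. In CGENN (Ruhe et al., 2023), each of the $n+1$ grades has its own weights. Filimoshina & Shirokov (2025) introduced GLGENN, which keeps only the four classes of grades modulo 4. Their stated aim is to reduce the number of parameters while retaining expressive power. Their experiments in dimensions 5 and 7 support this for tasks with vector inputs.

The architecture is proposed for arbitrary multivector data, so it is natural to ask how far this aim can be met. Work on the expressivity of such networks has compared different algebras (de Haan et al., 2024) and identified representations missing from the multivector features (Polat et al., 2026); see Zhong et al. (2026) for a survey. The theory of generalized Lipschitz groups has also been extended (Filimoshina & Shirokov, 2026). We know of no published depth lower bound for this form of weight sharing.

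We study the interpolation of two subspaces given as blades. Finding their midpoint amounts to taking the square root of a rotor. De Keninck & Roelfs (2022) give short formulas for this root in dimensions below 6. We show that if grades are distinguished only modulo 4, then even a rough approximation needs $n/2-O(1)$ layers.

Our contributions are the following.

- **An exact error curve.** For two random half-dimensional subspaces, we find the asymptotic error of the best weight-sharing network at every depth (Theorem 3.6). Ten layers below depth $n/2$, the limiting error exceeds 99.9% of the error of the zero output. For every even $n\ge6$, the error vanishes exactly from depth $n/2$ on (Theorem 3.4).
- **A nearly matching limit for all tasks.** With unlimited width and arbitrary invariant gates, depth $n/2+O(\log n)$ already gives every map that a weight-sharing network can compute (Theorem 3.2).
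- **A separation by one layer.** One of our hard targets needs only two geometric products if an unshared linear layer is placed between them (Theorem 4.1). The same layer placed at the output does not help.

The first step of the lower bound is the usual observation that a product layer at most doubles the degree (see, e.g., Kileel et al., 2019). This alone is not enough, since one of our targets is a cubic polynomial up to normalization. We reduce the problem to fitting a polynomial in one variable at $2^m$ nodes. The main work is to show that the target behaves there like independent noise, although both it and the nodes are explicit functions of the same $m$ angles.

For the local statistics of the nodes, we adapt the method that Borgs et al. (2009) used to prove the local random energy conjecture of Bauke & Mertens (2004). Tkocz et al. (2012) prove a related Poisson limit for tensor products of independent $2\times2$ unitary matrices. We then pass from local statistics to the least-squares error by distributing the zeros of the polynomial among short arcs.

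Section 2 defines the networks and the tasks. Section 3 contains the bounds for weight-sharing networks, and Section 4 constructs small networks with unshared layers. The probabilistic and analytic proofs are in the appendix.

## 2. Theoretical Background

### 2.1. Geometric Algebras

Throughout, $n=2m$, $N=2^m$, and $C\ell=C\ell_{n,0}$ is the real geometric algebra of Euclidean $\mathbb R^n$. We write $\langle x\rangle_k$ for the part of $x$ of grade $k$, $\widehat x$ for the grade involution, and $\widetilde x$ for the reversion. The basis blades are orthonormal for the inner product $\langle\widetilde xy\rangle_0$, whose norm we denote by $|x|$. For $k=0,1,2,3$,
$$\langle x\rangle_{\overline k}:=\sum_{j\equiv k\ (\mathrm{mod}\ 4)}\langle x\rangle_j=\tfrac14\Big(x+\alpha\widehat x+\beta\widetilde x+\alpha\beta\,\widehat{\widetilde x}\Big),\tag{1}$$
where $\alpha=(-1)^k$ and $\beta=(-1)^{k(k-1)/2}$.

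### 2.2. Weight-Sharing Networks

Let $X_1,\dots,X_l\in C\ell$ be the inputs. A *gate* is any measurable $\mathrm O(n)$-invariant real function of the inputs. A *shared network* starts from the channels $1,X_1,\dots,X_l$ and forms finitely many new channels by three operations:

1. a projection $\langle x\rangle_{\overline k}$ of a channel;
2. a linear combination of channels whose coefficients are gates;
3. the geometric product of two channels.

Its *depth* is the largest number of products along a path of the computation. Its output is $\sum_{k=0}^n\langle x_k\rangle_k$, where $x_0,\dots,x_n$ are any of its channels. Thus the readout may treat each grade separately.

This class contains every network built from the linear, normalization, and geometric product layers of GLGENN, with each product layer counting once towards the depth. It also allows arbitrary networks on scalar features and a final projection onto the grades required by the task. It excludes hidden operations that act separately on grades congruent modulo 4. Examples are gradewise activations and the conjugation layers that Filimoshina & Shirokov (2025) also propose. We return to the latter in Section 4.

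### 2.3. Pairs of Subspaces

Let $Z_1,Z_2$ be the unit blades of two independent uniformly random $m$-dimensional subspaces $W_1,W_2\subset\mathbb R^{2m}$, oriented so that $\langle\widetilde Z_1Z_2\rangle_0>0$. Almost surely, their principal angles $\theta_1,\dots,\theta_m\in(0,\pi/2)$ are distinct. We list them in uniformly random order. In a suitable orthonormal basis $a_1,b_1,\dots,a_m,b_m$,
$$Z_1=a_1\cdots a_m,\qquad Z_2=\prod_{j=1}^m(\cos\theta_j\,a_j+\sin\theta_j\,b_j).$$
The bivectors $E_j=b_ja_j$ commute with each other, square to $-1$, and anticommute with $Z_1$. Hence (cf. Mandolesi, 2019)
$$\rho:=Z_2\widetilde Z_1=\exp\Big(\sum_j\theta_jE_j\Big),\qquad Z_2=\rho Z_1,\qquad Z_1\rho=\rho^{-1}Z_1.\tag{2}$$

For a real function $F$, the *target* is the unit $m$-blade
$$Y_F=\exp\Big(\sum_jF(\theta_j)E_j\Big)Z_1=\prod_{j=1}^m\big(\cos F(\theta_j)\,a_j+\sin F(\theta_j)\,b_j\big).$$
It is an $\mathrm O(n)$-equivariant function of $(Z_1,Z_2)$.

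We call $F$ *admissible* if it is real analytic near $[0,\pi/2]$, satisfies $F(0)=0$, and is not of the form $k\theta$ with $k\in\mathbb Z$. The last exclusion is necessary, because for $F=k\theta$ the target is, up to sign, a product of $|2k-1|$ inputs. Our two main examples are these.

- For $F_{\rm mid}(\theta)=\theta/2$, the target is the geodesic midpoint of $W_1$ and $W_2$.
- For $F_{\rm slope}(\theta)=\arg(2\cos\theta+i\sin\theta)=\arctan(\frac12\tan\theta)$, write $W_2$ as the graph of a linear map $A:W_1\to W_1^\perp$. The target is the graph of $A/2$.

Finally, put
$$\mathrm{MSE}_m(F,L)=\inf_\Phi\ \mathbb E\,|\Phi(Z_1,Z_2)-Y_F|^2,$$
where $\Phi$ ranges over all shared networks of depth at most $L$.

## 3. Theoretical Results

### 3.1. Words and Saturation of Depth

A *word* is a product of letters $\langle X_i\rangle_{\overline k}$. The empty word is 1.

**Lemma 3.1.** *At every input, each channel of depth at most $L$ lies in the real span of the words of length at most $2^L$. Conversely, every combination of these words with gates as coefficients is a channel of depth at most $L$.*

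*Proof.* Both involutions send each letter to plus or minus itself, so they preserve the span of the words of any given length. By (1), so do the four projections. A product at most doubles the maximal length. For the converse, multiply the letters of each word along a balanced binary tree. ∎

Let $\lambda(N)$ be the least number such that, for every set of complex $N\times N$ matrices, the words of length at most $\lambda(N)$ span the unital algebra that the set generates. Shitov (2019, Theorem 3) proved that $\lambda(N)\le2N\log_2N+4N-4$.

**Theorem 3.2.** *Every shared network over $C\ell_{2m,0}$, with any number of inputs, computes the same map as a shared network of depth at most*
$$\lceil\log_2\lambda(2^m)\rceil\le\lceil m+\log_2(n+4)\rceil .$$

*Proof.* We have $C\ell\otimes\mathbb C\cong\mathrm{Mat}_N(\mathbb C)$, and complexification preserves the dimensions of spans. By Lemma 3.1, every channel $x$ therefore lies in the real span of the words of length at most $\lambda(N)$.

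Choose the coefficient vector of least norm. It is a measurable function of the inner products of these words with each other and with $x$. All channels are equivariant, so these inner products are invariant and the coefficients are gates. Now apply the second part of Lemma 3.1 to each channel used in the readout. ∎

A recent preprint (arXiv:2612.41381) gives $\lambda(N)=O(N)$. Granting this, the depth in Theorem 3.2 is $m+O(1)$. Nothing below depends on that preprint.

### 3.2. Reduction to Least Squares on the Circle

For $\epsilon\in\{\pm1\}^m$, define a *node* and a *label* on the unit circle $\mathbb T$ by
$$z_\epsilon=\exp\Big(i\sum_j\epsilon_j\theta_j\Big),\qquad y_\epsilon=\exp\Big(i\sum_j\epsilon_jF(\theta_j)\Big).$$
For even $d\ge2$, let $U_d\subset\mathbb C^N$ be the span of the vectors $(z_\epsilon^k)_\epsilon$ with $1-d/2\le k\le d/2$. We use the standard Euclidean norm $\|\cdot\|$ on $\mathbb C^N$, so that $\|y\|^2=N$.

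**Lemma 3.3.** *Let $L\ge1$. Every shared network of depth at most $L$ satisfies*
$$|\Phi(Z_1,Z_2)-Y_F|^2\ge N^{-1}\operatorname{dist}(y,U_{2^L})^2,$$
*and one such network attains equality on all the inputs of Section 2.3.*

*Proof.* Let $\mathcal A$ be the span of the blades $E_I=\prod_{j\in I}E_j$. For every $j$, the blade $E_I$ contains both or neither of $a_j,b_j$, while $E_IZ_1$ contains exactly one of them. Hence $\mathcal A\perp\mathcal AZ_1$, the space $\mathcal A$ is closed under grade projections, and *all of $\mathcal AZ_1$ has grade $m$*.

Since $Z_1^2=Z_2^2=\pm1$, every nonzero word reduces to an alternating word in $Z_1,Z_2$, up to sign. By (2), alternating words of even length lie in $\mathcal A$. Those of odd length are the elements $\pm\rho^kZ_1$, $k\in\mathbb Z$, and the length is $|2k-1|$. By Lemma 3.1 and the previous paragraph, the output after the readout is
$$s+\sum_{1-2^{L-1}\le k\le2^{L-1}}c_k\rho^kZ_1,\qquad s\in\mathcal A,\quad c_k\in\mathbb R .$$

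The substitution $E_j\mapsto i\epsilon_j$ embeds $\mathcal A$ as an algebra into the complex functions on $\{\pm1\}^m$. It is isometric for the uniform probability measure, and it sends $\rho$ to $z$ and $Y_F\widetilde Z_1$ to $y$. The squared error therefore equals
$$|s|^2+N^{-1}\Big\|y-\sum_kc_kz^k\Big\|^2,$$
which proves the inequality.

The normal equations of the complex least-squares problem have entries $\prod_j\cos((k-k')\theta_j)$ and $\prod_j\cos(F(\theta_j)-k\theta_j)$. These are real symmetric functions of the angles. The solution of least norm thus consists of gates, and Lemma 3.1 gives equality with $s=0$. ∎

### 3.3. The Depth Threshold

**Theorem 3.4.** *Let $m\ge3$, $L\ge1$, and let $F$ be admissible. If $L\ge m$, some shared network of depth at most $L$ outputs $Y_F$ almost surely. If $L<m$, the output of every such network differs from $Y_F$ almost surely.*

*Proof.* The angles have a density (Appendix A), so the nodes are almost surely distinct. For $L\ge m$, this gives $U_{2^L}=\mathbb C^N$.

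Let $L<m$. Consider the $N\times N$ determinant whose columns are $y$ and the vectors $z^k$, $|k|<N/2$. Where it is nonzero, $y\notin U_{2^L}$. It is analytic in $\theta\in(0,\pi/2)^m$, so it suffices to find one point where it does not vanish.

The slice $\sum_j\theta_j=\pi$ is nonempty because $m\ge3$. Suppose that $\sin\sum_jF(\theta_j)$ vanished on the whole slice. Then $\sum_jF(\theta_j)$ would be constant there, so $F'(\theta_1)=F'(\theta_2)$ on an open set of pairs $(\theta_1,\theta_2)$. This forces $F=c\theta$ with $\sin c\pi=0$, which is excluded.

A form $(\epsilon-\epsilon')\cdot\theta$ with $\epsilon\ne\epsilon'$ is constant on the slice only if $\epsilon=-\epsilon'=\pm\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. So at a generic point of the slice, the only coincidence among the nodes is $z_{\mathbf 1}=z_{-\mathbf 1}$, and $y_{\mathbf 1}\ne y_{-\mathbf 1}$. At such a point, the $N-1$ columns $z^k$ span the hyperplane $\{f:f_{\mathbf 1}=f_{-\mathbf 1}\}$, which does not contain $y$. ∎

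Theorem 3.4 leaves open whether a shallow network could be very accurate. The next theorem rules this out for large $m$. A $d$-dimensional subspace captures on average a fraction $d/N$ of independent noise, and $U_d$ captures asymptotically the same fraction of $y$.

**Theorem 3.5.** *For every fixed admissible $F$, as $m\to\infty$,*
$$\max_{2\le d\le N,\ d\text{ even}}\ \Big|\frac1N\,\mathbb E\operatorname{dist}(y,U_d)^2-\Big(1-\frac dN\Big)\Big|\longrightarrow0 .$$

*Proof.* See Appendix D, which uses Appendices A–C. ∎

**Theorem 3.6 (Main theorem).** *For every fixed admissible $F$, in particular for $F_{\rm mid}$ and $F_{\rm slope}$,*
$$\lim_{m\to\infty}\ \sup_{L\ge1}\ \big|\mathrm{MSE}_m(F,L)-\max(0,\,1-2^{L-m})\big|=0 .$$

*Proof.* For $L\le m$, combine Lemma 3.3 with Theorem 3.5 for $d=2^L$. For $L>m$, use Theorem 3.4. ∎

In particular, a shared network that improves on the zero output by a fixed amount on these tasks has depth at least $n/2-O(1)$. The lower bound holds for every subclass of shared networks, whatever its width, weights, or training. The matching upper bound uses the unlimited width and arbitrary gates of the full class.

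## 4. Methodology

We now allow hidden layers to weight each grade separately. Only one such operation is needed, a CGENN linear layer followed by a normalizing gate:
$$\Lambda(x)=\frac{x'}{|x'|},\qquad x'=\sum_{k=0}^m2^{-k}\langle x\rangle_{2k}.$$
Let $x=\exp(\sum_j\beta_jE_j)$ with $|\beta_j|<\pi/2$. Since $E_I$ has grade $2|I|$, we have $x'=\prod_j(\cos\beta_j+\frac12\sin\beta_j\,E_j)$. Therefore
$$\Lambda\Big(\exp\sum_j\beta_jE_j\Big)=\exp\sum_jF_{\rm slope}(\beta_j)E_j .\tag{3}$$

### 4.1. One Unshared Layer

**Theorem 4.1.** *For every $m$,*
$$Y_{F_{\rm slope}}=\Lambda(Z_2\widetilde Z_1)\,Z_1 .$$
*Thus two geometric products, one unshared linear layer, and one gate compute this target exactly.*

*Proof.* Apply (3) to the rotor $\rho$ of (2). ∎

Each grade projection is the average of the identity and a conjugation operation $x\mapsto\sum_k\pm\langle x\rangle_k$. The unshared layer can therefore be realized by one conjugation layer of Filimoshina & Shirokov (2025) on $O(m)$ channels, followed by a shared linear layer. For $n\ge6$, this single conjugation layer lowers the depth needed for exact computation from $n/2$ to at most 2.

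### 4.2. The Midpoint

The following is a version of the rational iterations for matrix square roots (Higham, 2008).

**Theorem 4.2.** *Let $q_0=1$ and $q_{r+1}=q_r\,\Lambda(\rho\,\widetilde q_r^{\,2})$. For $r=\lceil5\log_3m\rceil$,*
$$\mathbb E\,|q_rZ_1-Y_{F_{\rm mid}}|^2\le13/m .$$
*This network has bounded width and uses $O(\log m)$ products and unshared layers.*

*Proof.* By induction, $q_r=\exp\sum_j\alpha_jE_j$. By (3), each residual $\beta=\theta_j-2\alpha_j$ is updated to $\beta'=\beta-2F_{\rm slope}(\beta)$. Since $F_{\rm slope}(\beta)$ lies between 0 and $\beta$, we have $|\beta'|\le|\beta|<\pi/2$. The addition formula for the tangent gives
$$\tan\beta'=-\frac{\tan^3\beta}{4+3\tan^2\beta},\qquad\text{so}\qquad|\tan\beta'|\le\tfrac13|\tan\beta| .$$
The error is at most $\sum_j|\alpha_j-\theta_j/2|\le\frac12\,3^{-r}\sum_j\tan\theta_j$.

By Lemma A.1(b), all angles are at most $\pi/2-m^{-3}$, except with probability at most $3/m$. When they are, the error is at most $1/(2m)$. It is always at most 2. ∎

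## 5. Conclusions

In the Euclidean algebra of even dimension $n$, sharing weights modulo 4 can turn a task of depth 2 into a task of depth $n/2$. Width, scalar nonlinearities, and a gradewise readout do not compensate for this. By Theorem 3.2, no map computable by a shared network needs much more depth.

Our lower bound concerns subspaces supplied as blades, with an output of grade $n/2$. It does not apply when spanning vectors are supplied, and it is consistent with the experiments of Filimoshina & Shirokov (2025). It limits the extension of their conclusions to general multivector data and gives a provable use for their conjugation layers. Theorem 3.4 holds for every even $n\ge6$, while the error curve is asymptotic, and we have not estimated its rate of convergence.

## Overview of the Appendix

Appendix A collects estimates on the principal angles. Appendix B shows that, on a short arc, slightly perturbed nodes form a Poisson process with independent centered labels. Appendix C describes a polynomial on most short arcs in terms of its nearby zeros. Appendix D combines these facts to prove Theorem 3.5. An admissible $F$ is fixed throughout.

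## A. Principal Angles

The density $\psi$ of $\theta$ on $(0,\pi/2)^m$ is proportional to $\prod_{j<k}|\cos^2\theta_j-\cos^2\theta_k|$ (James, 1954; Absil et al., 2006). By the Vandermonde formula, it is proportional to $|P|$, where
$$P(\theta)=\det[\cos2k\theta_j]_{0\le k<m,\ 1\le j\le m}.$$
We extend $\psi$ by zero to $\mathbb R^m$.

**Lemma A.1.**

*(a) The density $\psi$ is at most $(2e)^m$ times the uniform density on $(0,\pi/2)^m$.*

*(b) Each $\theta_j$ has density at most $2m+1$.*

*(c) For $v\in\mathbb R^m$, we have $\|\psi(\cdot+v)-\psi\|_{L^1}\le8m\sum_j|v_j|$.*

*Proof.* (a) Hadamard's inequality gives $|P|\le m^{m/2}$. By orthogonality of the cosines, the uniform mean of $P^2$ is $m!\,2^{1-m}$. So the uniform mean of $|P|$ is at least $m!\,2^{1-m}m^{-m/2}$. The ratio of the maximum to the mean is at most $2^mm^m/m!\le(2e)^m$.

(b), (c) Fix all variables except $\theta_j$. Then $P$ is an even $\pi$-periodic trigonometric polynomial of degree less than $2m$. With integrals taken over $(0,\pi/2)$, the $L^1$ Bernstein inequality (Zygmund, 1959, Chapter X) gives $\int|P'|\le2m\int|P|$. Hence
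$$\sup|P|\le\frac2\pi\int|P|+\int|P'|\le(2m+1)\int|P|,$$
which proves (b). Including the two jumps at the endpoints, the variation of $\psi$ along this line is at most $(6m+2)\int\psi$. Translating one coordinate at a time proves (c). ∎

For $k\in\mathbb Z$ and $s\in\{0,1\}$, put
$$\chi(k,s)=\frac1N\sum_\epsilon z_\epsilon^ky_\epsilon^s=\prod_{j=1}^m\cos\big(k\theta_j+sF(\theta_j)\big).$$

**Lemma A.2.** *There is $c=c(F)>0$ such that $\mathbb E|\chi(k,s)|\le2e^{-cm}$ for all $(k,s)\ne(0,0)$.*

*Proof.* Let $B_{k,s}(\gamma)$ be the set of $t\in(0,\pi/2)$ with $|\sin(kt+sF(t))|<\gamma$. We claim that its measure tends to zero with $\gamma$, uniformly in $(k,s)\ne(0,0)$.

If $|k|>2s\sup|F'|$, the derivative of the phase $kt+sF(t)$ has modulus between $|k|/2$ and $3|k|/2$. The set then has at most $3|k|/4+2$ components, each of length at most $2\pi\gamma/|k|$. In each of the finitely many other cases, admissibility makes the phase a nonconstant analytic function, so its sine has finitely many zeros. This proves the claim.

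Choose $\gamma\in(0,1)$ so that every $B_{k,s}(\gamma)$ has uniform probability at most $(4e^2)^{-2}$. By Lemma A.1(a), the probability that at least $m/2$ angles lie in $B_{k,s}(\gamma)$ is at most $(2e)^m\,2^m\,(4e^2)^{-m}=e^{-m}$. Outside this event, $|\chi(k,s)|\le(1-\gamma^2)^{m/4}$. ∎

## B. Nodes and Labels on a Short Arc

Fix a power of two $R$, and let $m$ be large. The *cells* are the $N/R$ open arcs between consecutive $(N/R)$-th roots of unity. Each has length $\ell=2\pi R/N$. Since $\pm1$ are endpoints, no cell contains a pair of conjugate points.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, independent of $\theta$. Put
$$\eta=m^{-2},\qquad\theta'=\theta+\eta m^{-1/2}\xi,\qquad z'_\epsilon=e^{i\epsilon\cdot\theta'} .$$
The labels $y_\epsilon$ are still computed from $\theta$. Call $\theta$ *regular* if
$$\sum_{(k,s)\ne(0,0)}e^{-k^2\eta^2/2}\,|\chi(k,s)|\le\frac1m .$$
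By Lemma A.2, the sum has mean $O(\eta^{-1}e^{-cm})$. So $\theta$ is regular with probability $1-o(1)$.

For a cell $J$ with midpoint $e^{ix}$, write the nodes in $J$ as $z'_\epsilon=e^{i(x+u_\epsilon\ell/2)}$ with $|u_\epsilon|<1$. Let $\Xi_J$ be the point process of the pairs $(u_\epsilon,y_\epsilon)$ in $[-1,1]\times\mathbb T$.

**Lemma B.1.** *For each $m$ in an infinite sequence, fix a regular $\theta$ and a cell $J$, so that only $\xi$ is random. Along a subsequence, $\Xi_J$ converges in law to a Poisson process of intensity $\frac R2\,du\otimes\mu$, where $\mu$ is a probability measure on $\mathbb T$ with mean zero.*

*Proof.* Let $\phi(t)=\frac1{2\pi}\sum_ke^{-k^2\eta^2/2}e^{-ikt}$ be the density of $\mathcal N(0,\eta^2)$ modulo $2\pi$. Put
$$\mu_m=\frac{2\pi}N\sum_\epsilon\phi(x-\epsilon\cdot\theta)\,\delta_{y_\epsilon},\qquad\text{so that}\qquad\int y^s\,d\mu_m=\sum_ke^{-k^2\eta^2/2}e^{-ikx}\chi(k,s).$$
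By regularity, the mass of $\mu_m$ tends to 1 and $\int y\,d\mu_m\to0$. Pass to a subsequence along which $\mu_m$ converges weakly, and call the limit $\mu$.

Fix a continuous $f:[-1,1]\times\mathbb T\to[0,1]$, and put $b(y)=\frac12\int_{-1}^1f(u,y)\,du$. Let $f_\epsilon=f(u_\epsilon,y_\epsilon)$ if $z'_\epsilon\in J$, and $f_\epsilon=0$ otherwise. We prove that for each fixed $t\ge1$,
$$\sum_{\epsilon^1,\dots,\epsilon^t\ \rm distinct}\mathbb E\,f_{\epsilon^1}\cdots f_{\epsilon^t}\longrightarrow\Big(R\int b\,d\mu\Big)^t .\tag{4}$$
Following Borgs et al. (2009), we sort the tuples by rank and by inner products. Constants may depend on $t$ and $R$.

*A probability bound.* Let $\epsilon^1,\dots,\epsilon^r$ be linearly independent. The Gram determinant $\Gamma_j$ of the first $j$ of them is an integer in $[1,m^j]$, with $\Gamma_0=1$. Given the earlier sums, $\epsilon^j\cdot\theta'$ is Gaussian with variance
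$$\frac{\eta^2\,\Gamma_j}{m\,\Gamma_{j-1}}\in[\eta^2m^{-j},\,1].$$
A Gaussian with standard deviation $\varsigma\le1$ has density at most $1/\varsigma$ modulo $2\pi$. Hence
$$\mathbb P(z'_{\epsilon^1},\dots,z'_{\epsilon^r}\in J)\le m^{O(1)}N^{-r}.\tag{5}$$

*Tuples of rank $r<t$.* A tuple containing both $\epsilon$ and $-\epsilon$ contributes zero, because these two nodes are conjugate. In any other tuple, choose $r$ members that form a basis of its span. By Cramer's rule, there are $O(1)$ possibilities for the coefficients expressing the remaining members. The expression for a remaining member has at least two nonzero coefficients, say $c_1$ and $c_2$.

The sum $\pm c_1\pm c_2$ takes at least three values. So in each coordinate, at most $\frac34\,2^r$ sign patterns of the basis make this expression equal to $\pm1$. There are thus $O((3/4)^mN^r)$ such tuples. By (5), they contribute $o(1)$.

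*Atypical tuples of rank $t$.* Call a tuple *typical* if $|\epsilon^j\cdot\epsilon^k|\le m^{2/3}$ for all $j\ne k$. By Hoeffding's inequality, at most $t^2e^{-m^{1/3}/2}N^t$ tuples are atypical. By (5), those of rank $t$ contribute $o(1)$.

*Typical tuples.* For large $m$, these have rank $t$. The Gaussian vector $(\epsilon^j\cdot\theta')_j$ has covariance $\eta^2\Sigma$ with $\|\Sigma-I\|\le tm^{-1/3}$. Compare its density with the Gaussian density of the same mean and covariance $\eta^2I$. Within distance $\eta m^{1/10}$ of the mean, their ratio is $1+O(m^{1/5-1/3})$. When either density is periodized modulo $2\pi$, the terms at larger distance add $o(1)$ uniformly.

Moreover, $\phi$ and $\phi'$ are bounded by $m^{O(1)}$, while $\ell$ is exponentially small. So the joint density of the nodes on $J^t$ is
$$(1+o(1))\prod_{j=1}^t\phi(x-\epsilon^j\cdot\theta)+o(1),$$
uniformly over typical tuples. Since $N\ell=2\pi R$, these tuples contribute
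$$(1+o(1))\sum_{\rm typical}\ \prod_{j=1}^t\ell\,\phi(x-\epsilon^j\cdot\theta)\,b(y_{\epsilon^j})+o(1).$$
Each term of this sum is at most $m^{O(1)}N^{-t}$, so extending it to all tuples changes it by $o(1)$. The extended sum is $(R\int b\,d\mu_m)^t$. This proves (4).

By (4) and the Bonferroni inequalities, $\mathbb E\prod_\epsilon(1-f_\epsilon)\to\exp(-R\int b\,d\mu)$. Thus the Laplace functionals converge to that of the stated Poisson process. This implies convergence in law (Kallenberg, 2017, Chapter 4). ∎

## C. Polynomials on a Short Arc

The first lemma is a case of Kolmogorov's weak-type inequality. We include the classical proof.

**Lemma C.1.** *Let $p\ne0$ be a complex polynomial and let $\tau>0$. The set $\{z\in\mathbb T:|p'(z)/p(z)|>\tau\}$ has normalized arc measure at most $6\deg p/\tau$.*

*Proof.* We may assume that $\tau>3\deg p$. Summing over the zeros $a$ of $p$, put
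$$G_1(z)=\sum_{|a|\ge1}\frac1{1-z/a},\qquad G_2(z)=\sum_{|a|<1}\frac1{1-\bar az}.$$
On $\mathbb T$, we have $zp'/p=G_1(0)-G_1+\overline{G_2}$. So $|p'/p|>\tau$ forces $|G_j|>\tau/3$ for some $j$.

Each $G_j$ has nonnegative real part in the unit disc. Hence $G_j/(G_j+\tau/3)$ is a rational function that is bounded on the disc. Its real part is nonnegative, and is at least $1/2$ wherever $|G_j|\ge\tau/3$. By the mean value property, the subset of $\mathbb T$ where $|G_j|\ge\tau/3$ has measure at most $6G_j(0)/\tau$. Finally, $G_1(0)+G_2(0)=\deg p$. ∎

Put $\sigma=\sin(\ell/2)$. For a cell $J$ with midpoint $c_J$, define a local coordinate and a disc by
$$w=\frac{z-c_J}{ic_J\sigma},\qquad D_J=\{z:|w|<1\}.$$
These discs are disjoint, do not contain 0, and satisfy $D_J\cap\mathbb T\subset J$. On $J$, we have $w-u\to0$ uniformly as $m\to\infty$.

Let $p\ne0$ be a polynomial with $k_J$ zeros in $D_J$, counted with multiplicity. On $D_J$ we can write
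$$p=p_J(w)\,e^{h(w)},\qquad h(w)=\sum_{r\ge1}h_rw^r,\qquad h_r=-\frac1r\sum_\zeta\zeta^{-r}.\tag{6}$$
Here $p_J$ is a polynomial of degree $k_J$, and $\zeta$ runs over the $w$-coordinates of the zeros outside $D_J$.

**Lemma C.2.** *There is an absolute constant $C$ with the following property. If $\deg p\le N$ and $t>0$, then $\sup_r|h_r|\le t$ for all but at most $CN/t$ cells.*

*Proof.* Let $Q_J=\sum_\zeta|\zeta|^{-2}$. Since $|\zeta|\ge1$, we have $r|h_r|\le Q_J$ for $r\ge2$. Any point of $\mathbb C$ lies within distance $2^j\sigma$ of only $O(2^j)$ midpoints, for $j\ge0$. So each zero contributes $O(1)$ to $\sum_JQ_J$, and $\sum_JQ_J=O(N)$. Discard the $O(N/t)$ cells with $Q_J>t/2$.

It remains to bound $h_1$. Let $J'\subset J$ be the concentric arc of length $\sigma$, on which $|w|\le1/2$. By Lemma C.1, the set where $\sigma|p'/p|>t/4$ has normalized measure at most $24N\sigma/t$. It therefore covers at least half of $J'$ for only $O(N/t)$ cells.

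The same lemma, applied to $p_J$ as a polynomial in $z$, shows that the corresponding set for $p_J$ covers at least half of $J'$ only if $k_J\ge t/(96\pi)$. This also happens for only $O(N/t)$ cells, because $\sum_Jk_J\le N$. Discard both families of cells.

In each remaining cell, there is a point $w_0$ with $|w_0|\le1/2$ at which the logarithmic derivatives of $p$ and $p_J$ with respect to $w$ both have modulus at most $t/4$. Then $|h'(w_0)|\le t/2$, and
$$|h_1|\le|h'(w_0)|+Q_J\sum_{r\ge2}2^{1-r}\le t .\qquad∎$$

## D. Proof of Theorem 3.5

**Step 1: Perturbing the nodes.** Extend $F$ from $[0,\pi/2]$ to a Lipschitz function on $\mathbb R$. Let $\mathcal E(\alpha,\beta)\in[0,1]$ be the value of $N^{-1}\operatorname{dist}(y,U_d)^2$ when the labels are computed from the angles $\alpha$ and the nodes from the angles $\beta$.

We have $\mathbb E\sum_j|\theta'_j-\theta_j|\le m^{-3/2}$. By Lemma A.1(c), the means of $\mathcal E(\theta,\theta)$ and $\mathcal E(\theta',\theta')$ differ by at most $8m^{-1/2}$. Also,
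$$|\mathcal E(\theta',\theta')-\mathcal E(\theta,\theta')|\le2\operatorname{Lip}(F)\sum_j|\theta'_j-\theta_j| .$$
Both estimates are uniform in $d$, so it suffices to treat $\mathcal E(\theta,\theta')$. From now on, $U_d$ is formed from the nodes $z'_\epsilon$, which are almost surely distinct.

**Step 2: Good cells.** Fix $\delta\in(0,1/4)$. Let $\mathcal H$ be the set of power series $\sum_{r\ge1}h_rw^r$ with complex coefficients $|h_r|\le3R^2$. Truncating after $O_\delta(\log R)$ terms and rounding the coefficients gives a finite set $\mathcal H_0$ with
$$\log|\mathcal H_0|=O_\delta(\log^2R),$$
such that every $h\in\mathcal H$ is within $1/R$ of some $h_0\in\mathcal H_0$ on $|w|\le1-\delta$.

The *core* of a cell $J$ consists of its nodes with $|w_\epsilon|\le1-\delta$. Let $\nu_J$ be their number, and let $y_J$ be the vector of their labels. For a node in the core, put $v_\epsilon=\prod(w_\epsilon-w_{\epsilon'})^{-1}$, where the product runs over all other nodes in $D_J$. Define two complex spaces of vectors indexed by the core:
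$$V(h,k)=\big\{\big(e^{h(w_\epsilon)}q(w_\epsilon)\big)_\epsilon:\deg q<k\big\},$$
$$V^*(h,k)=\big\{\big(\,\overline{v_\epsilon e^{h(w_\epsilon)}q(w_\epsilon)}\,\big)_\epsilon:\deg q<k\big\}.$$
Both have dimension $\min(k,\nu_J)$. Write $\Pi_V$ for the orthogonal projection onto $V$. Call $J$ *good* if $\nu_J\le2R$ and
$$\|\Pi_Vy_J\|^2<k+R^{2/3}\tag{7}$$
for both $V=V(h_0,k)$ and $V=V^*(h_0,k)$, for all $h_0\in\mathcal H_0$ and $1\le k\le2R$.

In a good cell, for all $h\in\mathcal H$ and $k\ge1$, and for both $V=V(h,k)$ and $V=V^*(h,k)$,
$$\operatorname{dist}(y_J,V)^2\ge\nu_J-k-R^{2/3}-16 .\tag{8}$$
This is trivial for $k>2R$. Otherwise, let $f=\Pi_Vy_J$, and choose $h_0\in\mathcal H_0$ within $1/R$ of $h$. Multiplying $f$ by $e^{h_0-h}$, or by its conjugate, gives a vector $f_0$ in the corresponding space for $h_0$, with $\|f_0-f\|\le2\sqrt{\nu_J}/R$. Since $\|y_J-f\|\le\sqrt{\nu_J}$ and $\nu_J\le2R$, we get $\|y_J-f_0\|^2\le\|y_J-f\|^2+16$. Now (8) follows from (7).

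**Step 3: Most nodes lie in the cores of good cells.** First consider any Poisson process of the form in Lemma B.1, with $w=u$. The core size $\nu$ is Poisson with mean $(1-\delta)R$. Given the positions, the spaces in (7) are fixed, and the labels are independent, centered, and of modulus 1. Hence, conditionally, $\mathbb E\|\Pi_Vy_J\|^2=\dim V\le k$.

Talagrand's inequality states that a convex 1-Lipschitz function of independent variables in the unit disc exceeds its mean by $a$ with probability at most $C_1e^{-c_1a^2}$, with absolute constants (Tao, 2012, Theorem 2.1.13). We apply it to $\|\Pi_Vy_J\|$. For $k\le2R$,
$$\sqrt{k+R^{2/3}}-\sqrt k\ge R^{1/6}/4 .$$
So the configuration fails to be good with probability at most
$$\mathbb P(\nu>2R)+4R\,|\mathcal H_0|\,C_1e^{-c_1R^{1/3}/16}.$$
This tends to zero as $R\to\infty$, uniformly in $\mu$. By the Cauchy–Schwarz inequality, $\mathbb E[\nu\mathbf 1_{\rm good}]\ge(1-2\delta)R$ for all $R\ge R_0(\delta)$. Fix such an $R$.

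Almost surely, the Poisson positions are distinct and avoid $\pm1$ and $\pm(1-\delta)$. Near such a configuration, the core size is constant and the finitely many projections in (7) vary continuously. The inequalities in (7) are strict, so $\nu\mathbf 1_{\rm good}$ is lower semicontinuous there. It follows that for all large $m$, every regular $\theta$, and every cell $J$,
$$\mathbb E[\nu_J\mathbf 1_{J\text{ good}}\mid\theta]\ge(1-3\delta)R .$$
Indeed, a sequence of counterexamples would have a convergent subsequence by Lemma B.1, and the portmanteau theorem would contradict the Poisson bound. Summing over the cells gives
$$\mathbb E\sum_{J\text{ good}}\nu_J\ge(1-3\delta-o(1))N .\tag{9}$$

**Step 4: Counting zeros.** Let $\omega(z)=\prod_\epsilon(z-z'_\epsilon)$. The elements of $U_d$ and of $U_d^\perp$ are, respectively, the vectors of values at the nodes of
$$\frac{p(z)}{z^{d/2-1}}\quad(\deg p<d)\qquad\text{and}\qquad\overline{\Big(\frac{z^{d/2-1}\,p(z)}{\omega'(z)}\Big)}\quad(\deg p<N-d).\tag{10}$$
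The second description is the classical duality for polynomials on a finite set (see, e.g., Borodin, 2002). It follows by comparing dimensions, since Lagrange interpolation gives $\sum_\epsilon g(z'_\epsilon)/\omega'(z'_\epsilon)=0$ whenever $\deg g\le N-2$.

Let $U$ be either of the two spaces, and let $f\in U$ be given by $p\ne0$ in (10). Apply Lemma C.2 with $t=R^2$ to $p$, to $z^{d/2-1}$, and to $\omega$. At most $3CN/R^2$ cells are exceptional for one of them.

At a core node, differentiating the factorization (6) of $\omega$ shows that $1/\omega'(z'_\epsilon)$ equals $v_\epsilon e^{-h(w_\epsilon)}$ times a constant depending only on the cell, where $h$ is the series for $\omega$. So on the core of a nonexceptional cell, $f$ belongs to $V(h,k_J+1)$ or to $V^*(h,k_J+1)$ for some $h\in\mathcal H$. Here $k_J$ is the number of zeros of $p$ in $D_J$, and $\sum_Jk_J\le\dim U$.

Sum (8) over the good nonexceptional cells. Each good exceptional cell has at most $2R$ core nodes, so
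$$\|y-f\|^2\ge\sum_{J\text{ good}}\nu_J-2R\cdot\frac{3CN}{R^2}-\dim U-(R^{2/3}+17)\frac NR .$$
This also holds for $f=0$, and the right side does not depend on $f$. By (9),
$$\frac1N\,\mathbb E\operatorname{dist}(y,U)^2\ge1-\frac{\dim U}N-3\delta-O(R^{-1/3})-o(1),$$
with an absolute implied constant and uniformly in $d$.

**Step 5: Conclusion.** Let $m\to\infty$, then $R\to\infty$, and then $\delta\to0$. Uniformly in $d$, we obtain
$$\frac1N\,\mathbb E\operatorname{dist}(y,U_d)^2\ge1-\frac dN-o(1),\qquad\frac1N\,\mathbb E\operatorname{dist}(y,U_d^\perp)^2\ge\frac dN-o(1).$$
The two left sides add up to $\|y\|^2/N=1$. So the second inequality supplies the upper bound that matches the first. ∎
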